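# ITERATED LIMITS AND SEMICONTINUOUS SUBDERIVATIVES OF NONCONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Much of nonsmooth analysis rests on the convex tangent cone $T_C(x)$ that Clarke [**8**] attached to each point of a closed set $C$. Rockafellar [**16**] identified this cone as a lower limit of the sets $t^{-1}(C-x')$. Applied to epigraphs, his description yields the subderivative of a function $f$, which for continuous $f$ is

$$
f^{\uparrow}(x;y)=\limsup_{x'\to x,\ t\downarrow0}\ \inf_{y'\to y}\ \frac{f(x'+ty')-f(x')}{t}. \tag{1.1}
$$

The lower limit of a multifunction need not be lower semicontinuous, and $T_C$ can fail to be so [**15**]. In [**16**, § 2, Remark 2], Rockafellar pointed out that the more natural object is the *largest lower semicontinuous multifunction* contained in a given one. He set it aside because no limit formula was known for it, or for the corresponding replacement of "lim sup inf." We write $\tilde f(x;y)$ for the resulting replacement of (1.1).

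The function $\tilde f$ agrees with $f^\uparrow$ wherever $f$ is directionally Lipschitzian. For a general continuous $f$, it is $\tilde f$ that decides whether there is a continuous field of descent directions near $x$. Such fields are the basic tool of critical point theory in the Lipschitzian case [**7**].

For abstract multifunctions, the closest work is that of Brown [**4**], [**5**], who reached the largest lower semicontinuous multifunction by iterating the lower limit transfinitely. He proved that finitely many steps suffice when the values are convex subsets of a finite-dimensional space. See also [**1**] for the regularization problem. Glaeser's refinements [**11**] are a related iteration, whose length in the $C^1$ extension problem was estimated by Klartag and Zobin [**13**]. These results leave open how long the iteration is for subderivatives, and whether a different and shorter formula could replace it.

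We answer the first question exactly. The number of further applications of "lim sup inf" needed in the worst case to pass from $f^\uparrow$ to $\tilde f$ is $n$ for continuous functions on $\mathbf R^n$ with $n\ge2$, and $0$ for continuous functions on $\mathbf R$. For continuous semialgebraic functions it is $n-1$, and this is attained by

$$
f(x)=-\sqrt{x_1^2+\sqrt{x_2^2+\cdots+\sqrt{x_{n-1}^2+|x_n|}}}\,. \tag{1.2}
$$

On an infinite-dimensional Banach space, no fixed countable ordinal number of steps suffices. The upper bound $n$ follows quickly from Brown's theorem. The main work lies in the lower bounds.

We answer the second question for formulas built by countable suprema and infima from quantities that depend continuously on $f$. Formula (1.1) is of this kind, with three levels of suprema and infima in every Banach space. For continuous functions on $\mathbf R^n$, $n\ge2$, *the least number of levels in a formula for $\tilde f$ is exactly $2n+2$. In an infinite-dimensional Banach space there is no such formula at all.* The method follows Cenzer and Mauldin [**6**] on derived sets, and Dougherty and Kechris [**10**] on antidifferentiation.

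The lower bounds for general continuous functions already hold for functions that are $C^\infty$ off one hyperplane and Hölder continuous with any prescribed exponent below $1$.

**2. Iterated lower limits.** All linear spaces are real Banach spaces. Multifunctions have closed values, possibly empty. For a multifunction $\Gamma$ on a topological space $S$, let

$$
\Gamma'(s)=\{y\mid \operatorname{dist}(y,\Gamma(s'))\to0\text{ as }s'\to s\}.
$$

Here $s'=s$ is allowed, so $\Gamma'\subset\Gamma$. Equality means that $\Gamma$ is lower semicontinuous (l.s.c.). Put $\Gamma^{(0)}=\Gamma$ and $\Gamma^{(\alpha+1)}=(\Gamma^{(\alpha)})'$, and take intersections at limit ordinals. These operations preserve convex values and conical values.

The sequence is eventually constant, and its final term $\tilde\Gamma$ is l.s.c. By induction,

$$
\text{if }\Delta\subset\Gamma\text{ and }\Delta\text{ is l.s.c. on an open set }U,\text{ then }\Delta\subset\tilde\Gamma\text{ on }U. \tag{2.1}
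$$

Thus $\tilde\Gamma$ is the largest l.s.c. multifunction contained in $\Gamma$.

We apply this to $T_C$ on $S=C$. If $f$ is l.s.c. and finite at $x$, we define $f^{(\alpha)}(x;\cdot)$ and $\tilde f(x;\cdot)$ as the sublinear functions whose epigraphs are $T^{(\alpha)}_{\operatorname{epi}f}(x,f(x))$ and $\tilde T_{\operatorname{epi}f}(x,f(x))$. Then $f^{(0)}=f^\uparrow$. When $f$ is continuous, [**16**, Proposition 1] gives

$$
f^{(\alpha+1)}(x;y)=\limsup_{x'\to x}\ \inf_{y'\to y}f^{(\alpha)}(x';y'). \tag{2.2}
$$

This is the object proposed in [**16**]. The multifunction used there equals $t^{-1}(C-x)$ for $t>0$, where it is l.s.c., and the whole space for $t=0$. New values at $t=0$ make it l.s.c. exactly when they form an l.s.c. multifunction contained in $T_C$.

For continuous $f$, Michael's selection theorem [**14**] and (2.1) show that $\tilde f(x;y)\le\beta$ if and only if there are continuous maps $v,b$ with

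$$
v(x)=y,\qquad b(x)=\beta,\qquad f^\uparrow(x';v(x'))\le b(x')\quad\text{for all }x'. \tag{2.3}
$$

If $f$ is directionally Lipschitzian at $x$, a dense set of tangent vectors to the epigraph remain tangent at all nearby points [**16**, § 5]. Then $\tilde f(x;\cdot)=f^\uparrow(x;\cdot)$ by (2.1).

The next result is Brown's [**4**]. We include a proof because one of its steps is needed again.

PROPOSITION 1. *Suppose $\Gamma$ has convex values in an affine space of dimension $d$, and $\Gamma^{(d)}(s)\ne\emptyset$ for all $s$. Then $\Gamma^{(d)}$ is l.s.c.*

*Proof.* The case $d=0$ is trivial. Assume the result for $d-1$. Let $L$ be a hyperplane, and let $K_+,K_-$ be compact sets lying strictly on opposite sides of it. We first show:

$$
\text{if }\Gamma^{(d-1)}\text{ meets }K_+\text{ and }K_-\text{ throughout an open set }U,\text{ then }\Gamma^{(d-1)}\cap L\subset\tilde\Gamma\text{ on }U. \tag{2.4}
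$$

Let $y\in L$, and let $Q$ be a convex set meeting $K_+$ and $K_-$. Joining a point of $Q$ to a point of $Q\cap K_\pm$ on the other side of $L$ gives
$$\operatorname{dist}(y,Q\cap L)\le c\operatorname{dist}(y,Q),$$
with $c$ independent of $Q$. Hence $(\Gamma\cap L)^{(j)}=\Gamma^{(j)}\cap L$ on $U$ for $j\le d-1$. For $j=d-1$ this multifunction has nonempty values, so it is l.s.c. by induction. Now (2.1) gives (2.4).

Let $y\in\Gamma^{(d)}(s)$ and $\epsilon>0$. Choose an open neighborhood $U$ of $s$ on which $\operatorname{dist}(y,\Gamma^{(d-1)})<\epsilon$. Take $s'\in U$ and $y'\in\Gamma^{(d)}(s')$, and suppose $|y'-y|>5\epsilon$. Let $L$ cut the segment $[y,y']$ orthogonally at distance $2\epsilon$ from $y$. Then (2.4) applies near $s'$, with the closed $\epsilon$-balls about $y$ and $y'$.

The set $\Gamma^{(d-1)}(s')$ contains $y'$ and a point within $\epsilon$ of $y$. It therefore meets $L$ within $3\epsilon$ of $y$, at a point that belongs to $\Gamma^{(d)}(s')$ by (2.4). In all cases $\operatorname{dist}(y,\Gamma^{(d)}(s'))\le5\epsilon$. ∎

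COROLLARY. *Suppose the values of $\Gamma$ are convex cones in $\mathbf R^m$ containing $0$, and let $v\neq0$. Then $v\in\tilde\Gamma(s)$ if and only if*

$$
v\in\Gamma^{(m-1)}(s)\quad\textit{and}\quad \operatorname{dist}(v,\Gamma^{(m-1)}(s'))\le|v|/2\ \textit{ for all }s'\textit{ near }s. \tag{2.5}
$$

*In particular, $\tilde\Gamma=\Gamma^{(m)}$.*

*Proof.* Every nonzero $v\in\Gamma^{(m)}(s)$ satisfies (2.5). Conversely, assume (2.5). Apply (2.4) to $\{0\}$, the closed ball of radius $|v|/2$ about $v$, and the hyperplane through $v/4$ orthogonal to $v$. This gives $v/4\in\tilde\Gamma(s)$. ∎

**3. Upper bounds.** Let $C\subset\mathbf R^m$ be closed. A vector $z$ is a *proximal normal* at $p\in C$ if $p$ is a nearest point of $C$ to $p+\tau z$ for some $\tau>0$. These vectors form a convex cone, whose polar we denote by $\Gamma(p)$.

Let $N_k(p)$ be the polar of $\Gamma^{(k)}(p)$, and let $G_k$ be the closure of the graph of $N_k$. We have

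$$
\operatorname{dist}(v,\Gamma^{(k)}(p))=\max\{\langle v,z\rangle\mid z\in N_k(p),\ |z|\le1\}, \tag{3.1}
$$

so $\Gamma^{(k+1)}(p)$ is the polar of the cone $G_k(p)$. It is standard that $T_C(p)$ is the polar of $G_0(p)$, the cone of limits of proximal normals ([**8**], [**17**, Chapter 6]). Therefore

$$
T_C^{(k)}(p)=\Gamma^{(k+1)}(p)=G_k(p)^\circ,\qquad \tilde T_C=\tilde\Gamma. \tag{3.2}
$$

THEOREM 1. *For every closed set $C\subset\mathbf R^m$, $m\ge2$, one has $\tilde T_C=T_C^{(m-1)}$. If $C$ is semialgebraic, then $\tilde T_C=T_C^{(m-2)}$. Consequently $\tilde f=f^{(n)}$ for l.s.c. functions on $\mathbf R^n$, and $\tilde f=f^{(n-1)}$ for those that are semialgebraic.*

*Proof.* The first assertion follows from (3.2) and the preceding corollary.

Suppose $C$ is semialgebraic. By the Tarski–Seidenberg theorem, so are the multifunctions $\Gamma^{(k)}$, including $\tilde\Gamma=\Gamma^{(m)}$. Hence so are the sets
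$$\Sigma_k=\{p\in C\mid\Gamma^{(k)}(p)\ne\tilde\Gamma(p)\}.$$
Outside a closed semialgebraic set of dimension at most $m-2$, the set $C$ is locally the whole space, a $C^2$ hypersurface, or one closed side of such a hypersurface. There $\Gamma$ is l.s.c., so $\dim\Sigma_0\le m-2$.

A closed-valued semialgebraic multifunction on a semialgebraic set is continuous outside a subset of smaller dimension [**9**]. Thus, if $\Sigma_k\ne\emptyset$, there is a closed semialgebraic set $Y$ with $\dim Y<\dim\Sigma_k$ such that the restriction of $\Gamma^{(k+1)}$ to $\Sigma_k$ is l.s.c. outside $Y$.

We claim that $\Gamma^{(k+1)}$ itself is l.s.c. at every $p\in C\setminus Y$. If $p\notin\Sigma_k$, this holds because $\Gamma^{(k+1)}$ contains $\tilde\Gamma$ and equals it at $p$. If $p\in\Sigma_k$, only approach from outside $\Sigma_k$ needs checking. There $\Gamma^{(k+1)}=\Gamma^{(k)}$, so the claim follows from the definition of $\Gamma^{(k+1)}(p)$.

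By (2.1), $\Sigma_{k+1}\subset Y$. The dimension drops at each step, and hence $\Sigma_{m-1}=\emptyset$. ∎

*Remark* 1. For continuous $f$ on $\mathbf R$ one has $\tilde f=f^\uparrow$. To see this, let $C=\operatorname{epi}f$ and $p=(x,f(x))$. Interior vectors of $T_C(p)$ lie in $\Gamma(p')$ for all $p'$ near $p$, as does $(0,1)$. So the only case to consider is that $T_C(p)$ is the vertical line.

In that case, by (3.1), unit proximal normals become horizontal as their base points tend to $p$. Hence $f$ has no local minimum near $x$, and is monotone on a short interval on each side of $x$. For small $\epsilon>0$, one of the vectors $(\pm\epsilon,-1)$ is then a constant selection of $\Gamma$ on each side, sufficiently near $p$. By (2.1), adding $(0,-1)$ to $\tilde T_C(p)$ preserves lower semicontinuity. By maximality it already belongs to $\tilde T_C(p)$.

**4. Sets with cusps.** All our examples have the form

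$$
C=\{(w,h)\in Z\times\mathbf R\mid |h|\ge H(w)\}. \tag{4.1}
$$

Here $H\ge0$ is locally Lipschitzian on a Banach space $Z$, and continuously Fréchet differentiable where it is positive. Let $D=\{H=0\}$. For $w\in D$ put

$$
\mu(w;v)=\limsup_{w'\to w,\ H(w')>0}\langle v,\nabla H(w')\rangle,\qquad Q(w)=\{v\mid\mu(w;v)\le0\},
$$

with $\mu=-\infty$ in the interior of $D$. Define $\Lambda$ on $C$ by

$$
\Lambda(w,h)=\{(v,k)\mid\langle v,\nabla H(w)\rangle\le k\operatorname{sgn}h\}\quad\text{if }|h|=H(w)>0,
$$

and $\Lambda(w,h)=Z\times\mathbf R$ otherwise. The two sheets $h=\pm H(w)$ meet over the boundary of $D$. However small the angle between them, they impose a full constraint on the tangent cone there.

PROPOSITION 2. *One has $T_C=\Lambda'$. Moreover, for all $w\in D$ and all ordinals $\alpha$,*

$$
Q^{(\alpha)}(w)\times\{0\}\ \subset\ T_C^{(\alpha)}(w,0)\ \subset\ Q^{(\alpha)}(w)\times\mathbf R, \tag{4.2}
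$$

*where the iterates of $Q$ are taken on $D$.*

*Proof.* A point of $C$ with $h\ne0$ is an interior point or a $C^1$ boundary point. On this open part of $C$, the multifunction $T_C$ equals $\Lambda$ and is l.s.c., so all its iterates equal $\Lambda$. For $w\in D$, local boundedness of $\nabla H$ gives

$$
\Lambda'(w,0)=\{(v,k)\mid\mu(w;v)+|k|\le0\}. \tag{4.3}
$$

Let $(v,k)\in T_C(w,0)$ and $\epsilon>0$. Consider $p'=(w',\sigma H(w'))$ near $(w,0)$, where $H(w')>0$ and $\sigma=\pm1$. For all small $t>0$ there is $(v_t,k_t)$ within $\epsilon$ of $(v,k)$ such that $p'+t(v_t,k_t)\in C$. This means
$$H(w'+tv_t)\le H(w')+\sigma tk_t.$$
Letting $t\downarrow0$ gives $\langle v,\nabla H(w')\rangle-\sigma k\le\epsilon(1+\|\nabla H(w')\|)$. Thus $(v,k)$ belongs to (4.3).

Conversely, let $(v,k)$ belong to (4.3), and let $\epsilon>0$. Near $w$, the derivative of $H$ along $v$ is at most $\epsilon-|k|$ wherever $H>0$. For $(w',h')\in C$ near $(w,0)$ and small $t>0$, it follows that

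$$
H(w'+tv)\le\max\{0,\ H(w')+t(\epsilon-|k|)\}\le|h'+t(k+\sigma\epsilon)|,
$$

where $\sigma=\pm1$ satisfies $\sigma h'=|h'|$. Hence $(v,k)\in T_C(w,0)$. This proves $T_C=\Lambda'$, and also (4.2) for $\alpha=0$.

Assume (4.2) for $\alpha$, and let $v\in Q^{(\alpha+1)}(w)$. Then $\operatorname{dist}((v,0),T^{(\alpha)}_C(p'))\to0$ as $p'\to(w,0)$ within $D\times\{0\}$. The same holds within the rest of $C$, because $(v,0)\in\Lambda'(w,0)$. This is the first inclusion for $\alpha+1$. The second follows by projection on $Z$. Both inclusions pass to limit ordinals. ∎

THEOREM 2. *For $n\ge2$, the semialgebraic function* (1.2) *satisfies*
$$f^{(n-2)}(0;0)=-\infty,\qquad f^{(n-1)}(0;y)\ge|y_1|\quad\textit{for all }y.$$

*Proof.* Write $r$ for the vertical coordinate, and let $e$ be the downward unit vector. Define

$$
H_0=\max\{-r,0\},\qquad g_k=H_{k-1}^2-x_k^2,\qquad H_k=\max\{g_k,0\}.
$$

By induction, $g_k$ and $H_k^2$ are $C^1$ functions of $(r,x_1,\dots,x_k)$. Let
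$$C_k=\{|x_k|\ge H_{k-1}\}=\{H_k=0\}\subset\mathbf R^{k+1}.$$
Repeated squaring shows that $C_n=\operatorname{epi}f$. Each $C_k$ has the form (4.1). Let $\Lambda_k$ be its multifunction $\Lambda$.

Apply Proposition 2 with $H=H_k$, $k\ge1$, so that $C=C_{k+1}$ and $D=C_k$. At a point of $C_k$ where $|x_k|=H_{k-1}>0$, we have
$$\nabla g_k=2H_{k-1}\cdot(\nabla H_{k-1},-\operatorname{sgn}x_k)\neq0.$$
At every other point of $C_k$, either $g_k<0$ or $\nabla g_k=0$. Thus $Q=\Lambda_k$, and so
$$Q(0)=\mathbf R^{k+1},\qquad Q^{(j+1)}=T_{C_k}^{(j)}.$$

The first inclusion in (4.2) gives $e\in T_{C_2}(0)$, and then inductively $e\in T^{(n-2)}_{C_n}(0)$. The cone $T_{C_1}(0)$ is the epigraph of $|y_1|$. The second inclusion therefore shows inductively that $T_{C_n}^{(n-1)}(0)$ lies in the epigraph of $y\mapsto|y_1|$. ∎

**5. Functions with prescribed iterates.** Let $E$ have dimension $n$, where $2\le n\le\infty$. Write $E=F\times\mathbf R$, with points $(x,h)$ and, after an equivalent renorming, the sum norm. Let $Z=F\times\mathbf R$ be a second copy, with points $w=(x,r)$. We identify $((x,h),r)\in E\times\mathbf R$ with $(w,h)\in Z\times\mathbf R$.

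In $Z$, put $e_0=(0,-1)$ and $e_0^*(x,r)=-r$. Choose a biorthogonal system $(e_l,e_l^*)_{1\le l<n}$ in $F$ with $\|e_l\|=1$, and regard it as a system in $Z$.

A *node* is a finite sequence $u=(i_1,\dots,i_k)$ of nonzero integers with $0\le k\le n$. If $k<n$, its *children* are the nodes $ui=(i_1,\dots,i_k,i)$. Let $\mathcal U$ be the set of nodes, and define

$$
\zeta_u=e_0^*+\sum_{1\le l<k}|i_l|\operatorname{sgn}(i_{l+1})\,e_l^*. \tag{5.1}
$$

The functional $\zeta_{ui}$ depends on $i$ only through its sign, and $\zeta_u$ is the average of the two possibilities.

Choose bounded open intervals $J_u$ and points $a_u\in J_u$, with $a_\emptyset=0$. We require the closures of the intervals $J_{ui}$ to be disjoint subsets of $J_u\setminus\{a_u\}$ that shrink to $a_u$ as $|i|\to\infty$. For $P\subset\mathcal U$, define a multifunction from $\mathbf R$ to $Z$ by

$$
R_P(a)=\begin{cases}\{v\mid\zeta_u(v)\le0\}&\text{if }a=a_u\text{ with }u\in P,\\ Z&\text{otherwise.}\end{cases}
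$$

Put $P_0=P$. Obtain $P_{\alpha+1}$ from $P_\alpha$ by adding every node with infinitely many children in $P_\alpha$, and take unions at limit ordinals. Let $P_\infty$ be the final set. Call $P$ *symmetric* if membership in it depends only on the absolute values of the entries. In that case every $P_\alpha$ is symmetric.

PROPOSITION 3. *Let $P$ be symmetric. If $u\in P_\alpha$, then $\zeta_u\le0$ on $R_P^{(\alpha)}(a_u)$. If $u\notin P_\alpha$, then $e_0\in R_P^{(\alpha)}(a_u)$.*

*Proof.* Both statements hold for $\alpha=0$ and pass to limit ordinals. Assume them for $\alpha$.

If $u$ has infinitely many children in $P_\alpha$, it has infinitely many of each sign. Both functionals $\zeta_{ui}$ are then nonpositive on $R_P^{(\alpha+1)}(a_u)$, and so is their average $\zeta_u$. This proves the first statement.

Now let $u\notin P_{\alpha+1}$ have length $k$. We must show that $\operatorname{dist}(e_0,R_P^{(\alpha)}(a))\to0$ as $a\to a_u$. By induction, the distance is zero at $a_u$ and at all but finitely many of the points $a_{ui}$.

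Consider an interval $J_{uij}$. By (5.1), the vector
$$e_0-\operatorname{sgn}(j)\,|i|^{-1}e_{k+1}$$
is annihilated by $\zeta_{u'}$ for every node $u'$ that begins with $uij$. It is thus a constant selection of $R_P$ on $J_{uij}$. By (2.1), the distance is at most $1/|i|$ on this interval, and $|i|\to\infty$ as $a\to a_u$.

Every other point of $J_u$ has a neighborhood containing none of the points $a_{u'}$. There all the iterates equal $Z$. ∎

Fix a concave increasing bijection $\omega$ of $[0,\infty)$ that is $C^\infty$ on $(0,\infty)$ and satisfies $\omega(t)/t\to\infty$ as $t\downarrow0$. For instance, $\omega(t)=t^\theta$ with $0<\theta<1$.

We now realize $R_P$ by an epigraph. The device is the familiar one of prescribing limits of gradients through rapid oscillation (compare [**2**]).

PROPOSITION 4. *To each $A\subset\mathcal U\times\mathbf N$ one can assign a function $f_A:E\to\mathbf R$ with the following properties.*

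(a) *$f_A$ vanishes on the hyperplane $h=0$, is $C^\infty$ off it, and has modulus of continuity $2\omega$.*

(b) *The map $A\mapsto f_A$ is continuous from the product topology to the topology of uniform convergence.*

(c) *Let $P=\{u\mid(u,j)\in A\text{ for infinitely many }j\}$, and suppose $P$ is symmetric. If $\emptyset\notin P_\alpha$, then $f_A^{(\alpha)}(0;0)=-\infty$. If $\emptyset\in P_\alpha$, then $f_A^{(\alpha)}(0;y)\ge0$ for all $y$.*

*Proof.* Let $\eta=\omega^{-1}$, extended by $0$ to the negative numbers. This is a convex $C^1$ function with $\eta'>0$ on $(0,\infty)$. Choose positive multiples $z_u$ of $\zeta_u$ such that $\|z_u\|\le1/2$ and $\|z_u\|\to0$ along an enumeration of $\mathcal U$.

Enumerate $\mathcal U\times\mathbf N$ by $N=1,2,\dots$, and put
$$s_N=4^{-N},\qquad\delta_N=\min\{s_N,\eta'(s_N)/2\}.$$
For the $N$th pair $(u,j)$ we construct a smooth function $\psi_N$ on $Z$ such that:

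(i) $\psi_N$ is supported where $|e_1^*(x)-a_u|\le s_N$ and $s_N\le-r\le3s_N$;

(ii) $|\psi_N|\le\delta_N$, and $\nabla\psi_N$ is everywhere within $\delta_N$ of the segment $[0,z_u]$;

(iii) whenever $e_1^*(x)=a_u$, there is an $r$ with $\nabla\psi_N(x,r)=z_u$.

Take a smooth $\chi:\mathbf R^2\to[0,1]$ that is supported in the rectangle given by (i) and equals $1$ near $(a_u,2s_N)$. Take a smooth periodic function $\varphi$ with $\varphi'\ge-\delta_N$ and $\max\varphi'=1$. Set

$$
\psi_N(x,r)=\lambda^{-1}\chi(e_1^*(x),-r)\,\varphi(\lambda z_u(x,r)).
$$

Its gradient is $\chi\varphi'z_u+O(\lambda^{-1})$, uniformly on $Z$, so (ii) holds for large $\lambda$. Since $z_u(0,1)\ne0$, for large $\lambda$ the argument of $\varphi$ runs through a full period as $r$ varies in the region where $\chi=1$. This gives (iii).

The supports of the $\psi_N$ are disjoint, and they are locally finite in $\{r<0\}$. Define

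$$
H_A(x,r)=\eta(-r)+\sum_{N\in A}\psi_N(x,r).
$$

The sum is $1$-Lipschitzian, and $H_A=0$ for $r\ge0$. Since $z_u(0,1)<0$, (ii) gives $\partial H_A/\partial r\le-\eta'(-r)/2$ for $r<0$. By convexity of $\eta$,

$$
|H_A(x,r)-H_A(x,r')|\ge\tfrac12\eta(|r-r'|)\qquad(r,r'\le0). \tag{5.2}
$$

Let $f_A(x,h)$ be the unique $r\le0$ with $H_A(x,r)=|h|$. Its epigraph is (4.1) with $H=H_A$. Since $H_A$ is $1$-Lipschitzian in $x$, (5.2) gives the modulus in (a). Smoothness follows from the implicit function theorem. If $A$ and $A'$ agree on the first $N$ pairs, then $|H_A-H_{A'}|\le s_N$, and (5.2) gives (b).

We next compute the multifunction $Q$ of § 4 on $D=\{r\ge0\}$. It equals $Z$ for $r>0$. Consider a sequence of points tending to $(x,0)$ from $r<0$. Outside the supports of the terms $\psi_N$, $N\in A$, the gradient of $H_A$ tends to $0$. Inside them the index $N$ tends to infinity, and after passing to a subsequence the corresponding nodes $u$ are either all distinct or all equal. If they are distinct, the gradient again tends to $0$. If they are equal, then $u\in P$ and $e_1^*(x)=a_u$, and the gradient approaches $[0,z_u]$.

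Together with (iii), this shows that $\mu((x,0);v)=\max\{0,z_u(v)\}$ if $e_1^*(x)=a_u$ with $u\in P$, and that $\mu((x,0);v)=0$ otherwise. Thus $Q(x,0)=R_P(e_1^*(x))$. Because $e_1^*$ is continuous and open,
$$Q^{(\alpha)}(x,0)=R_P^{(\alpha)}(e_1^*(x))\quad\text{for all }\alpha.$$
Assertion (c) now follows from (4.2) and Proposition 3, since $\zeta_\emptyset(x,r)=-r$. ∎

THEOREM 3. *Suppose either that $\dim E=n$ with $2\le n<\infty$ and $\alpha=n-1$, or that $E$ is infinite-dimensional and $\alpha$ is any countable ordinal. Then there is a function $f$ on $E$, of class $C^\infty$ off a hyperplane and with modulus of continuity a multiple of $\omega$, such that*
$$f^{(\alpha)}(0;0)=-\infty,\qquad f^{(\alpha+1)}(0;y)\ge0\quad\textit{for all }y.$$

*Proof.* By Proposition 4 with $A=P\times\mathbf N$, it is enough to find a symmetric $P$ with $\emptyset\in P_{\alpha+1}\setminus P_\alpha$. In finite dimensions, take all nodes of length $n$.

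In infinite dimensions we define a suitable set $P[\alpha]$ recursively. Let $P[0]$ consist of the nodes of length $1$. For $\alpha>0$, choose a nondecreasing sequence $\alpha_j<\alpha$ with $\sup_j(\alpha_j+1)=\alpha$. Let $P[\alpha]$ consist of the nodes formed by an entry $i$ followed by a member of $P[\alpha_{|i|}]$.

The node $(i)$ then enters at stage $\alpha_{|i|}+1$. All these nodes are present at stage $\alpha$, but only finitely many are present at any earlier stage. Hence $\emptyset$ enters at stage $\alpha+1$. ∎

Theorems 2 and 3 show that both bounds of Theorem 1 are exact for $n\ge2$. In these examples, the subderivatives report arbitrarily steep descent at $0$ until the last step. Yet by (2.3) no continuous field $v$ satisfies $f^\uparrow(x;v(x))\le-1$ near $0$.

*Remark* 2. If $E$ is separable, the iteration for each individual function stops at a countable ordinal. Indeed, let $C=\operatorname{epi}f$, and let $W$ range over a countable base of $E\times\mathbf R$. The interiors in $C$ of the sets $\{p\mid T_C^{(\alpha)}(p)\cap W\ne\emptyset\}$ determine $T_C^{(\alpha+1)}$. They decrease with $\alpha$, and a decreasing sequence of open subsets of a second countable space can change only countably often.

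**6. The length of a formula.** So far only the iteration (2.2) has been considered. We now allow other expressions.

Let $\mathcal C(E)$ be the space of continuous real functions on $E$, with the topology of uniform convergence on bounded sets. A functional $\Phi:\mathcal C(E)\to[-\infty,\infty]$ has a *formula of depth* $0$ if it is continuous. It has a formula of depth $d+1$ if it is the supremum, or the infimum, of countably many functionals with formulas of depth $d$.

For example, (1.1) has depth $3$ in every Banach space:

$$
f^\uparrow(0;y)=\sup_i\inf_j\sup_l\left[\sup_{\substack{\|x'\|\le1/j\\ 1/(j+l)\le t\le1/j}}\ \inf_{\|y'-y\|\le1/i}\frac{f(x'+ty')-f(x')}{t}\right],
$$

and the bracket is continuous in $f$.

We use the Borel classes $\boldsymbol\Sigma^0_d$ and $\boldsymbol\Pi^0_d$, where $\boldsymbol\Sigma^0_1$ means open [**12**]. By induction, if $\Phi$ has a formula of depth $d\ge1$, then

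$$
\{\Phi>-1\}\in\boldsymbol\Sigma^0_d\quad\text{or}\quad\{\Phi<-1\}\in\boldsymbol\Sigma^0_d, \tag{6.1}
$$

according as the outer operation is a supremum or an infimum.

THEOREM 4. *Let $E=\mathbf R^n$, $n\ge2$. For every $y$, the functional $f\mapsto\tilde f(0;y)$ on $\mathcal C(E)$ has a formula of depth $2n+2$. For $y=0$ it has none of smaller depth. In fact the set*
$$\mathcal D=\{f\in\mathcal C(E)\mid\tilde f(0;0)=-\infty\}$$
*is $\boldsymbol\Sigma^0_{2n+2}$-complete.*

*Proof.* Use the notation of § 3 with $C=\operatorname{epi}f$ and $m=n+1$. We claim that for every open set $W\subset\mathbf R^m\times\mathbf R^m$,

$$
\{f\mid G_k\cap W\ne\emptyset\}\in\boldsymbol\Sigma^0_{2k+1}. \tag{6.2}
$$

If $G_0$ meets $W$, then $W$ contains a pair $(p,z)$ with $z$ a proximal normal at $p$. For small $\tau>0$, the point $p$ is the unique nearest point of $C$ to $p+\tau z$. If $f_j\to f$, the nearest points $p_j$ of $\operatorname{epi}f_j$ to $p+\tau z$ tend to $p$, and the proximal normals $(p+\tau z-p_j)/\tau$ tend to $z$. This proves (6.2) for $k=0$.

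By (3.2) and Carathéodory's theorem, $G_{k+1}$ meets $W$ exactly when there are $p,z_1,\dots,z_m$ with
$$(p,z_1+\cdots+z_m)\in W,\qquad(p,z_i)\in G_k\ \text{ for all }i.$$
The tuples satisfying the first condition form a countable union of compact sets $K$. Fix a countable dense subset of each $K$. Since $G_k$ is closed, $K$ contains a tuple satisfying the second condition if and only if, for every $j$, this dense subset contains a tuple for which $G_k$ meets all the open $1/j$-balls about the points $(p,z_i)$. By induction this is a $\boldsymbol\Pi^0_{2k+2}$ condition on $f$. Taking the union over $K$ proves (6.2) for $k+1$.

Fix $v=(y,\beta)\ne0$, and put
$$W(l,c)=\{((x,r),z)\mid |x|<1/l,\ |z|<1,\ \langle v,z\rangle>c\}.$$
Nonzero normals occur only at points of the graph of $f$, and $f$ is continuous. Hence (2.5), (3.1) and (3.2) show that $\tilde f(0;y)\le\beta$ if and only if

$$
\big[\forall j\ \exists l:\ G_{n-1}\cap W(l,1/j)=\emptyset\big]\quad\text{and}\quad\big[\exists l:\ G_n\cap W(l,|v|/2)=\emptyset\big].
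$$

The first condition is $\boldsymbol\Pi^0_{2n+1}$ and the second is $\boldsymbol\Sigma^0_{2n+2}$. Thus $\{f\mid\tilde f(0;y)\le\beta\}$ is a union of sets $B_{\beta i}\in\boldsymbol\Pi^0_{2n+1}$, $i\in\mathbf N$. The same is trivially true when $v=0$. In particular, $\mathcal D\in\boldsymbol\Sigma^0_{2n+2}$.

A functional that is constant on a set in $\boldsymbol\Pi^0_d$, and constant on its complement, has a formula of depth $d$. For $d=1$ this follows from semicontinuity, and the general case follows by induction. Now $\tilde f(0;y)$ is the infimum, over $i$ and rational $\beta$, of the functionals equal to $\beta$ on $B_{\beta i}$ and $+\infty$ elsewhere. This is a formula of depth $2n+2$.

For the lower bound we recall a standard normal form in the Cantor space. Let $\boldsymbol\Pi^0_0$ denote the clopen sets. By induction on $k$, every $\boldsymbol\Sigma^0_{k+1}$ set is a countable disjoint union of $\boldsymbol\Pi^0_k$ sets. Write a $\boldsymbol\Pi^0_{k+2}$ set as a decreasing intersection of such disjoint unions. It then consists of the points that lie in infinitely many of the pieces.

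Repeating this, we obtain for any $B\in\boldsymbol\Pi^0_{2n+2}$ clopen sets $K(i_1,\dots,i_n,j)$ such that

$$
c\in B\iff\exists^\infty i_1\cdots\exists^\infty i_n\,\exists^\infty j:\ c\in K(i_1,\dots,i_n,j).
$$

Here $\exists^\infty$ means "for infinitely many positive integers." Let $A(c)$ consist of the pairs $(u,j)$ with $u=(i_1,\dots,i_n)$ and $c\in K(|i_1|,\dots,|i_n|,j)$. The associated set $P$ is symmetric, and $\emptyset\in P_\infty$ if and only if $c\in B$.

By Proposition 4, the map $c\mapsto f_{A(c)}$ is continuous, and the preimage of $\mathcal D$ is the complement of $B$. This proves completeness. Since the Borel hierarchy is strict, $\mathcal D$ belongs to neither $\boldsymbol\Sigma^0_{2n+1}$ nor $\boldsymbol\Pi^0_{2n+1}$. The functional $\tilde f(0;0)$ takes only the values $0$ and $-\infty$, so (6.1) excludes depth $2n+1$. ∎

THEOREM 5. *If $E$ is infinite-dimensional, the functional $f\mapsto\tilde f(0;0)$ is not Borel measurable on $\mathcal C(E)$, even when restricted to the compact family $\{f_A\}$ of Proposition* 4. *Hence it cannot be obtained from continuous functionals by countable suprema, infima and limits, however these are nested.*

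*Proof.* Let $\mathcal T$ be a nonempty tree of finite sequences of positive integers. Let $P$ consist of the nodes $(i_1,\dots,i_k)$ for which $\mathcal T$ contains no $(t_1,\dots,t_k)$ with $t_l\le|i_l|$ for all $l$. This set is symmetric and depends continuously on $\mathcal T$.

Suppose $\mathcal T$ has an infinite branch $(b_l)$. The nodes satisfying $|i_l|\ge b_l$ for all $l$ lie outside $P$, and all but finitely many children of such a node are of the same kind. By induction, none of them belongs to any $P_\alpha$. In particular $\emptyset\notin P_\infty$.

Conversely, suppose $\emptyset\notin P_\infty$. Every node outside $P_\infty$ has a child outside $P_\infty$. So there is an infinite sequence $(i_l)$ with no initial segment in $P$. The part of $\mathcal T$ bounded by $(|i_l|)$ is then an infinite, finitely branching tree, and it has an infinite branch by König's lemma.

By Proposition 4, the function $f=f_{P\times\mathbf N}$ depends continuously on $\mathcal T$, and $\tilde f(0;0)=-\infty$ exactly when $\mathcal T$ has an infinite branch. The set of such trees is not Borel [**12**, Theorem 27.1]. ∎

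*Remark* 3. The question in [**16**] was also raised for arbitrary multifunctions. Without convex values, the same obstruction appears already for multifunctions from $\mathbf R$ to $\mathbf R$. Use nodes of all finite lengths, and put
$$Y_u=\{2\}\cup\{\operatorname{sgn}(i_{l+1})/|i_l|\mid1\le l<k\}.$$
Let $\Gamma_P(a_u)=Y_u$ for $u\in P$, and let $\Gamma_P=[-2,2]$ elsewhere.

The two possible sets $Y_{ui}$ intersect in $Y_u$, and $\operatorname{sgn}(j)/|i|$ is a constant selection on $J_{uij}$. For symmetric $P$, the proof of Proposition 3 therefore shows that $0\in\tilde\Gamma_P(0)$ if and only if $\emptyset\notin P_\infty$. By the preceding proof, this is not a Borel condition on $P$.

*Remark* 4. Theorems 4 and 5 concern countable operations. They do not exclude descriptions that take uncountable suprema or infima of discontinuous functionals. Some restriction of this kind is unavoidable, since (2.3) describes $\tilde f$ by a search over all continuous vector fields.
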